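# A single inequality for the optimal allocation of neurons and spikes

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the result of Ganguli and Simoncelli that the optimal cell density and gain of a neural population are power laws of the stimulus prior. We describe a population by two probability densities: its share of neurons and its share of spikes at each stimulus value. Fisher information depends on these only through a weighted geometric mean, and a one-line pointwise inequality then determines the optimum. The same line covers the infomax, discrimax and general power objectives, for both unimodal and monotonic tuning curves. It uses no calculus of variations and no division into cases, and it proves global optimality and uniqueness together. As in the original model, tuning curve shape and correlated variability affect only a constant factor.

## 1 Introduction

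The efficient coding hypothesis holds that sensory representations are matched to the statistics of their inputs [1, 2]. For a scalar stimulus, it suggests that probable values should receive more dynamic range [3] or more neurons [4]. Ganguli and Simoncelli [5, 6] made this precise for a population with separate budgets of neurons and spikes. For a family of objectives based on Fisher information, they gave closed forms for the optimal cell density, gain and discrimination threshold. These solutions, Tables 1 and 2 of [6], are the result proved here. They were later applied to Bayesian decoding and compared with data [7, 8], and related power laws have been found under other constraints [9, 10].

The derivation in [6] forms a Lagrangian, solves its stationarity equations, and eliminates two multipliers. It is written out for the infomax objective with unimodal tuning, and has to be repeated for the other cases. A further argument is then needed to show that the stationary point is a maximum, particularly for monotonic tuning, where one constraint is bilinear. In quantization theory, variational calculations of this kind have long been replaced by the inequalities of Hölder and Jensen [11, 12]. For a family of objectives, that approach uses Hölder's inequality or its reverse according to the exponent, and treats the logarithmic case separately [13, Remark 4.12].

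Here, we show that one change of variables reduces every case to a single line, Eq. (9). Its ingredients are Bernoulli's inequality and the inequality of arithmetic and geometric means (AM–GM). Normalizing and then integrating a pointwise bound is the classical way to prove Hölder's inequality [14], and we claim no novelty for that device. Our contribution is the choice of variables in which one such bound settles both budgets, all the objectives and both kinds of tuning.

## 2 Encoding model and budgets

We use the model of [6]. A stimulus $s\in\mathbb R$ has probability density $p(s)$, and we write $\Omega=\{s:p(s)>0\}$. No smoothness of $p$ is required. The stimulus is encoded by $N$ neurons with tuning curves $h_n(s)$, whose total mean rate is fixed:

$$
\int p(s)\sum_{n=1}^N h_n(s)\,\mathrm ds=R .
$$

Until Section 5, the tuning curves are unimodal and the spike counts are independent Poisson variables. The Fisher information is then [15]

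$$
I_f(s)=\sum_{n=1}^N \frac{h_n'(s)^2}{h_n(s)} .
$$

The associated bound on discrimination thresholds is $\delta_{\min}=\Delta/\sqrt{I_f}$, where the constant $\Delta$ is set by the performance criterion [16].

## 3 A family of objective functions

The quantity to be maximized is the prior average of $f_\alpha(I_f)$, where

$$
f_\alpha(x)=\frac{x^\alpha-1}{\alpha}\quad(\alpha\ne0),\qquad f_0(x)=\log x ,
$$

and $f_\alpha(0)$ is the limiting value, possibly $-\infty$. The *infomax* objective is $\alpha=0$, and the *discrimax* objective is $\alpha=-1$.

Up to a positive factor and an additive constant, $f_\alpha$ is $-x^\alpha$ for $\alpha<0$ and $x^\alpha$ for $\alpha>0$. This is the family of [6], with the sign chosen so that more information is better. (The text of [6] writes $x^\alpha$ and its tables write $-x^\alpha$. The stationary points do not depend on this sign, but the maxima do.)

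We need two properties of these functions. First, for $a,m>0$ and $t\ge0$, direct substitution gives

$$
f_\alpha(at^m)-f_\alpha(a)=m\,a^\alpha f_{m\alpha}(t). \tag{1}
$$

Second, for $\beta<1$ the derivative $f_\beta'(t)=t^{\beta-1}$ is strictly decreasing, so $f_\beta$ lies below its tangent at $t=1$. This is Bernoulli's inequality:

$$
f_\beta(t)\le t-1,\qquad\text{with equality only at } t=1. \tag{2}
$$

## 4 Which allocation is best?

We first recall how [6] expresses the problem in terms of density and gain. We then rewrite these as shares of the two budgets, and compare an arbitrary pair of shares directly with the optimal pair.

### 4.1 Density and gain

A prototype curve $h$, of arbitrary shape, is warped by a cell density $d$ and scaled by a gain $g$:

$$
h_n(s)=g_n\,h(D(s)-n),\qquad D(s)=\int_{-\infty}^s d(t)\,\mathrm dt,\qquad g_n=g(D^{-1}(n)).
$$

With $\psi=h'/\sqrt h$, the chain rule gives

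$$
\frac{h_n'}{\sqrt{h_n}}=d\,\sqrt{g_n}\;\psi(D-n),
\qquad\text{so that}\qquad
I_f=d^2\sum_n g_n\,\psi^2(D-n). \tag{3}
$$

The model makes two assumptions. The curves *tile*, meaning that $\sum_n h(D-n)\approx1$ and $\sum_n\psi^2(D-n)\approx c$ for a constant $c>0$. The gain *varies slowly*, so that the average of the $g_n$ under either set of weights is approximately $g(s)$. Consequently

$$
\sum_n h_n\approx g,\qquad I_f\approx I:=c\,d^2g .
$$

If each assumption holds to within a factor $1+\varepsilon$, both conclusions hold to within a factor $(1+\varepsilon)^2$. The problem posed in [6] is therefore

$$
\text{maximize}\quad J=\int_\Omega p\,f_\alpha(I)\,\mathrm ds
\qquad\text{subject to}\qquad
\int d\,\mathrm ds=N,\quad \int p\,g\,\mathrm ds=R. \tag{4}
$$

We solve it exactly, over all measurable $d,g\ge0$.

### 4.2 Shares of neurons and spikes

The two constraints say that

$$
u=d/N\qquad\text{and}\qquad v=p\,g/R
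$$

are probability densities. We call them the shares of neurons and of spikes. On $\Omega$, the information takes the form

$$
I=K\,\frac{u^{m-1}v}{w}, \tag{5}
$$

with $m=3$, $w=p$ and $K=cRN^2$. The argument below holds for any integer $m\ge2$, any constant $K>0$, and any weight $w$ that is positive and finite almost everywhere on $\Omega$. We keep these symbols because monotonic tuning changes only their values.

### 4.3 Solution for all objectives

Let $\alpha<1/m$. Define a probability density $q$, equal to zero outside $\Omega$, by

$$
q=\frac1Z\left(\frac{p}{w^{\alpha}}\right)^{\frac1{1-m\alpha}}, \tag{6}
$$

where $Z$ is the normalizing constant. We assume $Z<\infty$, as the formulas of [6] implicitly do. Appendix A shows that there is no finite optimum otherwise. The shares $u=v=q$ yield the information $I_*=Kq^m/w$.

**Theorem.** *For all probability densities $u$ and $v$, the information in Eq. (5) satisfies*

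$$
\int_\Omega p\,\big[f_\alpha(I)-f_\alpha(I_*)\big]\,\mathrm ds\le0, \tag{7}
$$

*with equality if and only if $u=v=q$ almost everywhere.*

**Proof.** Eq. (6) says that $p\,w^{-\alpha}=(Zq)^{1-m\alpha}$, so

$$
p\,I_*^{\alpha}=\lambda q,\qquad \lambda=K^\alpha Z^{1-m\alpha}>0. \tag{8}
$$

On $\Omega$, put $t=(u^{m-1}v)^{1/m}/q$, so that $I=I_*t^m$. Applying Eqs. (1) and (8), then Eq. (2), and then AM–GM gives

$$
\boxed{\;p\,\big[f_\alpha(I)-f_\alpha(I_*)\big]
=\lambda m\,q\,f_{m\alpha}(t)
\le\lambda m\,(qt-q)
\le\lambda\big[(m-1)u+v-mq\big].\;} \tag{9}
$$

The integral of the right side over $\Omega$ is at most $\lambda[(m-1)+1-m]=0$, which proves Eq. (7).

Equality requires $t=1$ in the first inequality and $u=v$ in the second, almost everywhere on $\Omega$. Thus $u=v=q$ there, which leaves no mass outside $\Omega$. Conversely, $u=v=q$ gives $I=I_*$. ∎

The left side of Eq. (7) is $J-J_*$ whenever the value $J_*$ at $u=v=q$ is finite. For $\alpha\ne0$ this is automatic, since Eq. (8) gives $J_*=(\lambda-1)/\alpha$. For $\alpha=0$, Eq. (7) remains valid even for priors whose entropy is infinite or undefined.

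Setting $m=3$ and $w=p$, we find that for every $\alpha<1/3$ the solution of Eq. (4) is

$$
d=Nq,\qquad g=\frac{Rq}{p},\qquad I=\frac{cRN^2q^3}{p},
\qquad\text{where}\quad q\propto p^{\frac{1-\alpha}{1-3\alpha}} .
$$

It is unique up to null sets, except that the gain is immaterial outside $\Omega$, where there are no neurons. Table 1 lists the resulting power laws, which are those of Table 1 in [6].

| | **Infomax** ($\alpha=0$) | **Discrimax** ($\alpha=-1$) | **General** ($\alpha<1/3$) |
|---|---|---|---|
| Density (inverse width) $d$ | $Np$ | $\propto Np^{1/2}$ | $\propto Np^{\frac{1-\alpha}{1-3\alpha}}$ |
| Gain $g$ | $R$ | $\propto Rp^{-1/2}$ | $\propto Rp^{\frac{2\alpha}{1-3\alpha}}$ |
| Fisher information $I$ | $\propto RN^2p^2$ | $\propto RN^2p^{1/2}$ | $\propto RN^2p^{\frac{2}{1-3\alpha}}$ |
| Threshold bound $\delta_{\min}$ | $\propto p^{-1}$ | $\propto p^{-1/4}$ | $\propto p^{-\frac1{1-3\alpha}}$ |

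**Table 1:** The optimal population with unimodal tuning curves.

Two simple conditions lie behind these exponents. The condition $u=v$ says that every neuron has the same mean rate, $R/N$, as was noted for the infomax solution in [8]. Eq. (8) says that every neuron accounts for the same part of $\int p\,I^\alpha\,\mathrm ds$, the analogue of the equal-distortion principle for quantizer cells [12]. Solving these two conditions for $q$ gives Eq. (6).

## 5 Extensions

### 5.1 Monotonic tuning

Suppose now that each tuning curve rises from zero and saturates. The model of [6] keeps the assumptions on $\psi^2$, so that $I=c\,d^2g$ as before. It imposes the assumptions of tiling and slow gain on $h'$ in place of $h$, so that

$$
\sum_n h_n'=d\sum_n g_n\,h'(D-n)\approx d\,g .
$$

Let $S(s)=\int_s^\infty p(t)\,\mathrm dt$, which is positive almost everywhere on $\Omega$. Exchanging the order of integration of a nonnegative integrand, the spike constraint in Eq. (4) becomes

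$$
R=\int p(s)\int_{-\infty}^s d(t)\,g(t)\,\mathrm dt\,\mathrm ds=\int S\,d\,g\,\mathrm ds .
$$

The shares are now $u=d/N$ and $v=S\,d\,g/R$, and so

$$
I=cRN\,\frac{uv}{S}.
$$

This is Eq. (5) with $m=2$, $w=S$ and $K=cRN$. By the theorem, the unique optimum has $u=v=q$. On $\Omega$ this reads

$$
d=Nq,\qquad g=\frac{R}{NS},\qquad I=\frac{cRNq^2}{S},
\qquad\text{where}\quad q\propto\left(pS^{-\alpha}\right)^{\frac1{1-2\alpha}} .
$$

| | **Infomax** ($\alpha=0$) | **Discrimax** ($\alpha=-1$) | **General** ($\alpha<1/2$) |
|---|---|---|---|
| Density $d$ | $Np$ | $\propto N(pS)^{1/3}$ | $\propto N(pS^{-\alpha})^{\frac1{1-2\alpha}}$ |
| Gain $g$ | $R/(NS)$ | $R/(NS)$ | $R/(NS)$ |
| Fisher information $I$ | $\propto RN\,p^2/S$ | $\propto RN(p^2/S)^{1/3}$ | $\propto RN(p^2/S)^{\frac1{1-2\alpha}}$ |
| Threshold bound $\delta_{\min}$ | $\propto(S/p^2)^{1/2}$ | $\propto(S/p^2)^{1/6}$ | $\propto(S/p^2)^{\frac1{2-4\alpha}}$ |

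**Table 2:** The optimal population with monotonic tuning curves.

These are the entries of Table 2 in [6], where $S$ is written $1-P$. They are stated there for $\alpha<1/3$, and the proof shows that they hold for all $\alpha<1/2$. The proof also explains why the gain does not depend on the objective: the equation $u=v$ alone determines it.

### 5.2 Correlated, Poisson-like variability

The more general noise model of [6] is the exponential family [17]

$$
p(\mathbf r\mid s)=b(\mathbf r)\exp\!\big[\boldsymbol\eta(s)^{T}\mathbf r-A(\boldsymbol\eta(s))\big],
$$

with mean $\mathbf h(s)$ and covariance $\Sigma(s)$. Its score is $\boldsymbol\eta'^{T}(\mathbf r-\mathbf h)$. The covariance of the score with $\mathbf r$ gives $\mathbf h'=\Sigma\boldsymbol\eta'$, and its variance gives

$$
I_f=\boldsymbol\eta'^{T}\Sigma\,\boldsymbol\eta'=\mathbf h'^{T}\Sigma^{-1}\mathbf h' .
$$

The model takes $(\Sigma^{-1})_{nk}=B_{nk}/\sqrt{h_nh_k}$, where $B$ is a fixed, positive definite, tridiagonal matrix. Write $\|\mathbf z\|_B^2=\mathbf z^TB\mathbf z$, and set

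$$
z_n=\psi(D-n),\qquad \tilde z_n=\sqrt{g_n/g}\;z_n .
$$

The first identity in Eq. (3) then gives $I_f=d^2g\,\|\tilde{\mathbf z}\|_B^2$.

The assumption in [6] that both diagonal and cross terms tile gives $\|\mathbf z\|_B^2\approx c_B$, a positive constant. The assumption of slow gain is that $\|\tilde{\mathbf z}-\mathbf z\|_B\le\varepsilon\|\mathbf z\|_B$ for a small $\varepsilon$. By the triangle inequality,

$$
(1-\varepsilon)^2\,d^2g\,\|\mathbf z\|_B^2\;\le\; I_f\;\le\;(1+\varepsilon)^2\,d^2g\,\|\mathbf z\|_B^2 .
$$

The information in the model is therefore $I=c_B\,d^2g$. The constraints involve only the mean responses, and are unchanged. Thus correlations alter only the constant $K$. Since $q$ does not depend on $K$, both tables hold as they stand.

## 6 Discussion

We have obtained all the optimal populations of [6] from Eq. (9). In that line, AM–GM matches the share of spikes to the share of neurons, and Bernoulli's inequality matches both to the density $q$. The budgets are used once, when the line is integrated. Since every competing allocation is compared directly with the solution, no separate argument is needed for existence, second-order conditions, or allocations that vanish on part of the stimulus range.

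The proof also accounts for the range of exponents. The number $m$ is the degree of the Fisher information as a function of the two shares, and $m\alpha<1$ is the condition of diminishing returns. The degree is three for unimodal tuning. It is two for monotonic tuning, because there the spike cost absorbs one factor of the density.

Our result has the same scope as the original. It is exact for the continuous problem in density and gain, while tiling and slow gain remain modeling assumptions. It makes no claim about optimality among arbitrary finite sets of tuning curves, or about exact mutual information in place of its Fisher approximation.

## Appendix A: Cases with no finite optimum

The proof above does not use this appendix, which explains the hypotheses of the theorem.

Suppose first that $\alpha<1/m$ but $Z=\infty$. Then $\alpha\neq0$, since $Z=1$ at $\alpha=0$. An example is the unimodal discrimax problem with a Cauchy prior. Choose sets $E\subset\Omega$ on which

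$$
Z_E=\int_E\left(p\,w^{-\alpha}\right)^{\frac1{1-m\alpha}}\mathrm ds
$$

is finite but arbitrarily large. Define $q$ on $E$ by Eq. (6), with $Z_E$ in place of $Z$, and set it to zero elsewhere. Eqs. (8) and (9) then hold on $E$, with $\lambda_E=K^\alpha Z_E^{1-m\alpha}$ arbitrarily large.

If $\alpha>0$, the allocation $u=v=q$ has $J=(\lambda_E-1)/\alpha$, so $J$ is unbounded above. If $\alpha<0$, integrating Eq. (9) over $E$ gives $\int_E p\,I^\alpha\,\mathrm ds\ge\lambda_E$ for every allocation, so every allocation has $J=-\infty$.

Suppose next that $\alpha>1/m$. For some $a>0$, we have $p\,w^{-\alpha}\ge a$ on a subset of $\Omega$ of positive measure. Let $u=v$ be uniform on a part of this subset of measure $\varepsilon$. Then

$$
\int_\Omega p\,I^\alpha\,\mathrm ds\ge aK^\alpha\varepsilon^{1-m\alpha}\to\infty\qquad(\varepsilon\to0),
$$

so $J$ is again unbounded. The limits $1/3$ and $1/2$ in the tables therefore cannot be raised.
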